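# Statistical Estimation and Optimal Recovery with Concave Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

An affine functional of an unknown element of a convex set is to be estimated from indirect data in white Gaussian noise of level $\sigma$. Its modulus of continuity $\omega$ is assumed finite. Donoho showed that, for affine estimates, the problem is exactly as hard as its hardest one-dimensional subproblem. We prove an exact theorem of this type for arbitrary estimates and for the whole distribution of the error.

Let $r\ge0$ be continuous, concave and nondecreasing, and let $Z$ be standard normal. The absolute error can be made stochastically smaller than $r(\sigma|Z|)$, over the whole set and for every $\sigma$, if and only if this can be done on each segment. An equivalent condition is $r(0)+r(t)\ge\omega(t)$ for all $t$. One estimator, which does not use $\sigma$, then attains the bound, and it has error at most $r(\epsilon)$ against deterministic noise of norm $\epsilon$. Concavity cannot be dropped.

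For known $\sigma$, we also show that a median of three affine estimates has a worst-case ratio to the minimax mean squared error strictly below the Ibragimov–Has'minskii constant. The margin is very small and is not evaluated. Finally, for every nondecreasing left-continuous loss, two-point subproblems at noise level $(1+\eta)\sigma$ bound the minimax risk up to a factor depending only on $\eta>0$.

**Key Words and Phrases.** Linear Functionals. Modulus of Continuity. Hardest Subproblems. Stochastic Domination. Unknown Noise Level. Optimal Recovery.

## 1 Introduction

Let $X$ be a nonempty convex subset of a real vector space, and let $K$ be a linear map into $H=\mathbf R^n$ or $\ell_2$. The data are

$$y=Kx+\sigma z,\qquad x\in X,\tag{1}$$

where the coordinates of $z$ are independent $N(0,1)$. The target is $L(x)$, with $L$ affine. In optimal recovery (Micchelli and Rivlin, 1977), the term $\sigma z$ is replaced by an arbitrary vector of small norm. Both problems are governed by the modulus

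$$\omega(\epsilon)=\sup\{|L(x)-L(x')|:\ x,x'\in X,\ \|K(x-x')\|\le\epsilon\},\qquad \epsilon>0 .$$

We assume throughout that $\omega$ is finite, and we put $\omega(0)=\omega(0+)$. Then $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$.

Donoho (1989), extending Ibragimov and Has'minskii (1984), proved that the minimax risk among *affine* estimates equals that of a hardest segment of $X$. He treated squared error, absolute error and fixed-length confidence statements. For squared error it follows that affine estimates are within a factor $\mu^*\le1.25$ of minimax, where $\mu^*$ is the Ibragimov–Has'minskii constant of the bounded normal mean (Donoho, Liu and MacGibbon, 1990). He also showed that a minimax affine estimate is an optimal recovery algorithm once the two noise levels are suitably matched.

Later work has developed this theory in several directions. Low (1995) described the trade-off between bias and variance. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) carried near-minimaxity to other observation schemes. Armstrong and Kolesár (2018) showed that affine one-sided intervals are exactly minimax for a fixed quantile of excess length. In these results the estimate is tuned to one noise level and one criterion.

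Tuning to a confidence level can be avoided, at a cost in constants, by intersecting confidence intervals. The device goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997), and Devroye, Lerasle, Lugosi and Oliveira (2016) use it for this purpose. Its thresholds involve $\sigma$. When $\sigma$ is unknown it is commonly estimated, as in Collier, Comminges, Tsybakov and Verzelen (2018). Model (1) need not leave any degrees of freedom for doing so.

Theorem 1 below extends Donoho's equality to all estimates, with no loss in constants. It determines every concave bound on the error distribution that can be met at all noise levels. Linear bounds correspond to the affine theory. In particular, every convex problem admits a single estimator $\hat L$ with

$$P\{|\hat L-L(x)|>\omega(\sigma t)\}\le P\{|Z|>t\}\qquad\text{for all }x\in X,\ \sigma>0,\ t\ge0,\tag{2}$$

where $Z$ is standard normal. If $\omega(\epsilon)=\epsilon^{2/3}$, for instance, the error exceeds $u$ with probability at most $\exp(-u^3/2\sigma^2)$. No affine estimate has such tails. The same estimator solves the recovery problem with the same bound, so no matching of noise levels is needed.

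Theorem 2 returns to squared error at a known $\sigma$. It improves the minimax affine estimate at every $x$ and lowers the worst-case factor $\mu^*$. Theorem 3 treats nonconcave bounds and general losses.

Our estimator intersects intervals as Lepski's method does, but the intervals allow only for bias. Its analysis rests on a stochastic comparison of the kind found for ordered normal means by Kelly (1989) and Hwang and Peddada (1994). The new observation is that the minimum-variance affine estimates of *any* convex problem have a covariance structure under which such a comparison can be iterated without loss.

## 2 Two Scalar Problems

Write $\bar\Phi(t)=P\{Z>t\}$, and write $V\preceq W$ if $P\{V>u\}\le P\{W>u\}$ for every $u$. The median of three numbers is denoted by $\operatorname{med}$. It commutes with translations, is nondecreasing in each argument, and is 1-Lipschitz for the maximum norm. Estimators may be randomized in all lower bounds. Those we construct are not.

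The first problem is that of two points. The following is the standard testing bound.

**Lemma 1.** *Let $s,t,u,v\ge0$. Suppose $\|K(x-x')\|\le s+t$ and $|L(x)-L(x')|\ge u+v$. Then every estimator satisfies*

$$P_x\{|\hat L-L(x)|\ge u\}\ge\bar\Phi(s/\sigma)\quad\text{or}\quad P_{x'}\{|\hat L-L(x')|\ge v\}\ge\bar\Phi(t/\sigma).$$

Indeed, say $L(x')\ge L(x)+u+v$, and let $A=\{\hat L\ge L(x)+u\}$. If $P_x(A)<\bar\Phi(s/\sigma)$, the Neyman–Pearson lemma gives $P_{x'}(A^c)\ge\bar\Phi(t/\sigma)$.

The second problem concerns the effect of clipping.

**Lemma 2.** *Let $U$ be a centered normal variable with positive variance. Let $g$ be continuous and nondecreasing, and let $\psi$ be the projection of $\mathbf R$ onto an interval $[p,q]$ containing $0$. Then*

$$|U+\psi(g(U))|\preceq|U+g(U)| .$$

The proof is in section 11.1.

## 3 Affine Estimates

For $w\in H$, let $2\beta(w)$ be the length of the range of $L(x)-\langle w,Kx\rangle$ over $X$. Thus $\beta(w)$ is the smallest maximum bias of an estimate $c+\langle w,y\rangle$. The function $\beta$ is convex and weakly lower semicontinuous. The next lemma is Donoho's theorem in bias–variance form (compare Low, 1995). It is proved in section 11.2 under our hypotheses.

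**Lemma 3.** *Let $b,d\ge0$. There is a $w$ with $\beta(w)\le b$ and $\|w\|\le d$ if and only if $\omega(\epsilon)\le2b+d\epsilon$ for all $\epsilon\ge0$.*

Let $R_A^*(\sigma)$ and $R_N^*(\sigma)$ be the minimax mean squared errors among affine estimates and among all estimates. Let $\Lambda_A^*(\sigma)$ and $C_{\alpha,A}^*(\sigma)$ be the affine minimax mean absolute error and half-length of a fixed-length $1-\alpha$ confidence interval. The constant $\mu^*$ is the largest ratio $R_A^*/R_N^*$ for a normal mean confined to an interval, and $1<\mu^*\le1.25$.

Donoho's bound

$$R_A^*(\sigma)\le\mu^*R_N^*(\sigma)\tag{3}$$

holds in our setting. To see this, let $S=\sup_\epsilon\sigma^2\omega(\epsilon)^2/(4\sigma^2+\epsilon^2)$. This is the supremum of the affine minimax risks of segments, so $S\le\mu^*R_N^*$. Some line $2b+d\epsilon$ separates the concave function $\omega$ from the convex function $\{S(4+\epsilon^2/\sigma^2)\}^{1/2}$. For this line $b^2+\sigma^2d^2\le S$, and Lemma 3 gives $R_A^*\le S$.

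Call $b$ a *level* if the closed convex set $W_b=\{w:\beta(w)\le b\}$ is nonempty. Every $b>\omega(0)/2$ is a level, by Lemma 3 applied to a supporting line of $\omega$ near $0$. Let $w_b$ be the point of $W_b$ of least norm, and put $d_b=\|w_b\|$. Define

$$Y_b=c_b+\langle w_b,y\rangle ,$$

with $c_b$ chosen to center the range of the bias. Then the bias of $Y_b$ is at most $b$ in absolute value.

If $b\le b'$, then $w_b\in W_{b'}$. Since $w_{b'}$ is the projection of $0$ on that set,

$$\langle w_b,w_{b'}\rangle\ge d_{b'}^2,\qquad\text{and hence}\qquad\|w_b-w_{b'}\|^2\le d_b^2-d_{b'}^2 .\tag{4}$$

The function $b\mapsto d_b$ is convex and nonincreasing, so it is continuous for $b>\omega(0)/2$. By (4), $w_b$ is continuous there and has a limit $w_\infty$ as $b\to\infty$.

## 4 Main Result

Say that $\hat L$ *obeys $r$ on a set at noise level $\sigma$* if, for every $x$ in the set,

$$P_{x,\sigma}\{|\hat L-L(x)|>r(\sigma t)\}\le P\{|Z|>t\}\qquad\text{for all }t\ge0.\tag{5}$$

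For continuous nondecreasing $r$, this says that $|\hat L-L(x)|\preceq r(\sigma|Z|)$.

**Theorem 1.** *Let $X$ be convex, $L$ affine and $\omega$ finite. Let $r:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. The following are equivalent.*

*(a) $r(0)+r(t)\ge\omega(t)$ for all $t\ge0$.*

*(b) For each segment of $X$ and each $\sigma>0$, some estimator obeys $r$ on that segment at noise level $\sigma$.*

*(c) One estimator obeys $r$ on all of $X$ at every noise level $\sigma>0$.*

*(d) Some algorithm satisfies $|\hat L(Kx+v)-L(x)|\le r(\|v\|)$ for all $x\in X$ and $v\in H$.*

*When these hold, the same map $\hat L_a$ serves in (c) and (d). It depends on $r$ only through $a=r(0)$.*

The proof is in section 9. In (b) the estimator may be nonlinear and may use both the segment and $\sigma$. The theorem says that this knowledge makes no further concave bound attainable at all noise levels.

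For $r(t)=b+dt$, condition (a) is that of Lemma 3, and an affine estimate suffices. In general, the least $r$ satisfying (a) with $r(0)=a\ge\omega(0)/2$ is

$$r_a(t)=\inf_{b>a}\,(2b-a+d_bt).$$

If $a$ is a level and the line $2a+d_at$ touches $\omega$ at $\epsilon_0$, then

$$r_a(t)=\begin{cases}a+d_at,&t\le\epsilon_0,\\ \omega(t)-a,&t\ge\epsilon_0.\end{cases}$$

Thus $r_a$ agrees with the bound for the affine estimate $Y_a$ up to the length of its hardest segment, and follows the modulus from there on.

The proof also gives a statement for a single noise level. If (b) holds at just one $\sigma$, then

$$\omega(t)\le r(\sigma)+r(t+\sigma)\qquad\text{for all }t\ge0.\tag{6}$$

So the shifted bound $r(\cdot+\sigma)$ satisfies (a) and can be met on the whole of $X$.

## 5 Near-Minimaxity without Tuning

A *loss* is a nondecreasing, left-continuous function $\ell:[0,\infty)\to[0,\infty)$. Put

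$$R_N^*(\ell,\sigma)=\inf_{\hat L}\sup_{x\in X}E\,\ell(|\hat L-L(x)|).$$

The function $r=\omega-\omega(0)/2$ always satisfies (a).

**Corollary 1.** *Let $\hat L=\hat L_{\omega(0)/2}$, which depends only on $X$, $K$ and $L$. It satisfies (2). For every $\sigma>0$ and $x\in X$ it also has the following properties.*

*(i) Its mean squared error is at most $4R_A^*(\sigma)\le5R_N^*(\sigma)$, and its mean absolute error is at most $2\Lambda_A^*(\sigma)$. For $0<\alpha\le1/2$, the interval $\hat L\pm2C_{\alpha,A}^*(\sigma)$ covers $L(x)$ with probability at least $1-\alpha$.*

*(ii) For every loss $\ell$,*

$$E\,\ell\big(|\hat L-L(x)|/2\big)\le3.5\,R_N^*(\ell,\sigma).$$

*In (ii) the divisor $2$ cannot be lowered, whatever constant replaces $3.5$. This remains so if the estimator may depend on $\sigma$, though not on $\ell$.*

Affine estimates have no property like (ii), even when tuned to both $\ell$ and $\sigma$. In the example of section 11.6, every affine estimate has infinite maximum risk for $\ell(u)=\exp(u^3)$, while $\hat L$ has finite maximum risk.

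## 6 The Estimator

Fix $a\ge\omega(0)/2$ and levels $a<b_1<\dots<b_m$. Start from the least biased of the estimates $Y_{b_j}$, and clip it by each of the others in turn:

$$T_1=Y_{b_1},\qquad T_j=\operatorname{med}\big(T_{j-1},\ Y_{b_j}-(b_j-a),\ Y_{b_j}+(b_j-a)\big).\tag{7}$$

The noise level appears nowhere in this recursion. The estimator $\hat L_a$ is a limit of $T_m$ along grids of levels that become dense in $(a,\infty)$.

**Lemma 4.** *There is an estimator $\hat L_a$ such that, for all $b>a$, $x\in X$, $\sigma>0$ and $v\in H$,*

$$|\hat L_a(y)-L(x)|\preceq b+|b-a+\sigma d_bZ|,\tag{8}$$

$$|\hat L_a(Kx+v)-L(x)|\le2b-a+d_b\|v\|.\tag{9}$$

*The estimator $T_m$ of (7) satisfies the same bounds for $b\in\{b_1,\dots,b_m\}$.*

The proof is in section 9. The bounds do not deteriorate as levels are added, because no union bound is involved.

## 7 Improving on the Minimax Affine Estimate

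Clipping also helps when $\sigma$ is known and the loss is squared error. Sacks and Strawderman (1982) found nonlinear improvements on linear minimax estimates in particular models. The following applies to every convex problem.

**Theorem 2.** *Let $X$ be convex, $L$ affine and $\omega$ finite. For levels $b<b'$ put*

$$M=\operatorname{med}(Y_b,\ Y_{b'}-b',\ Y_{b'}+b').$$

*(a) For all $x\in X$ and $\sigma>0$, we have $|M-L(x)|\preceq|Y_b-L(x)|$, and*

$$E(M-L(x))^2\le E(Y_b-L(x))^2-E\big(\sigma(d_b-d_{b'})|Z|-b'\big)_+^2 .$$

*(b) There is an absolute constant $\mu^{**}<\mu^*$ with the following property. For every problem and every $\sigma$, the levels can be chosen so that $Y_b$ is minimax affine for squared error and*

$$\sup_{x\in X}E(M-L(x))^2\le\mu^{**}R_N^*(\sigma).$$

The factor $\mu^*$ in (3) cannot be improved for affine estimates, since it comes from a one-dimensional problem. Part (b) shows that two linear statistics suffice to get below it, uniformly over convex problems. The gap given by our proof is extremely small, and we claim no numerical improvement on $1.25$.

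## 8 General Bounds and General Losses

For a nondecreasing $r$ that is not concave, the natural condition is

$$r(s)+r(t)\ge\omega(s+t)\qquad\text{for all }s,t\ge0.\tag{10}$$

For concave $r$ it reduces to (a) of Theorem 1. It always implies (d), by the interval argument familiar from McShane (1934): the intervals $L(x)\pm r(\|y-Kx\|)$, $x\in X$, meet in pairs and so have a common point.

In Gaussian noise, (10) is almost sufficient, but not quite. Let $R_2^*(\ell,\sigma)$ be the supremum of the minimax risks of the two-point subsets of $X$.

**Theorem 3.** *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that the following hold for all $\sigma>0$ whenever $X$ is convex, $L$ is affine and $\omega$ is finite.*

*(a) Let $r:[0,\infty)\to[0,\infty]$ be nondecreasing and right-continuous, and let it satisfy (10). Then some estimator, which may depend on $\sigma$, satisfies*

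$$P_x\{|\hat L-L(x)|>r((1+\eta)\sigma t)\}\le C_\eta e^{-t^2/2}\qquad\text{for all }x\in X,\ t\ge0.$$

*(b) For every loss $\ell$,*

$$R_2^*(\ell,\sigma)\le R_N^*(\ell,\sigma)\le C_\eta\,R_2^*(\ell,(1+\eta)\sigma).$$

*Statement (a) is false for $\eta=0$, whatever the constant, even for finite continuous $r$. In particular, concavity cannot be dropped from Theorem 1.*

## 9 Proof of Theorem 1

We begin with the iterated form of Lemma 2.

**Lemma 5.** *Let $w_1,\dots,w_m\in H$ satisfy $\langle w_i,w_j\rangle\ge\|w_j\|^2$ for $i\le j$, and put $U_j=\sigma\langle w_j,z\rangle$. Let $E_1$ be $U_1$ plus a constant, and let*

$$E_j=\operatorname{med}(E_{j-1},\ U_j+p_j,\ U_j+q_j),$$

*with constants $p_j\le0\le q_j$. Then $|E_j|\preceq|E_{j-1}|$ for $2\le j\le m$.*

*Proof.* If $w_j=0$, then $|E_j|\le|E_{j-1}|$. Otherwise, for $i<j$ write $U_i=\kappa_iU_j+V_i$, where

$$\kappa_i=\langle w_i,w_j\rangle/\|w_j\|^2\ge1$$

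and $V=(V_i)$ is independent of $U_j$.

The median commutes with translations. So $E_{j-1}-U_j$ is produced by the same recursion from the variables

$$U_i-U_j=(\kappa_i-1)U_j+V_i .$$

Given $V$, it is therefore a continuous nondecreasing function $g(U_j)$. We have $E_{j-1}=U_j+g(U_j)$ and $E_j=U_j+\psi(g(U_j))$, with $\psi$ the projection onto $[p_j,q_j]$. Apply Lemma 2 conditionally on $V$. ∎

**Proof of Lemma 4: finitely many levels.** Fix $x$, and write

$$Y_{b_j}-L(x)=U_j+m_j,\qquad U_j=\sigma\langle w_{b_j},z\rangle,\qquad |m_j|\le b_j .$$

Let $e_j=b_j-a$, and let $m_j'$ be the point of $[-e_j,e_j]$ nearest to $m_j$. Then $|m_j-m_j'|\le a$.

Let $E_j$ be the result of (7) with $U_j+m_j'$ in place of $Y_{b_j}$. The Lipschitz property of the median gives

$$|T_m-L(x)|\le a+|E_m|.\tag{11}$$

By (4), Lemma 5 applies with $p_j=m_j'-e_j\le0$ and $q_j=m_j'+e_j\ge0$. Hence, for each $k$,

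$$|E_m|\preceq|E_k|\le e_k+|m_k'+U_k|\preceq e_k+|e_k+\sigma d_{b_k}Z| .$$

With (11), this is (8) for $T_m$ at $b=b_k$.

For deterministic noise, put $U_j=\langle w_{b_j},v\rangle$. Then $|E_k|\le2e_k+d_{b_k}\|v\|$. For $j>k$, the number $E_j$ lies between $E_{j-1}$ and $U_j$, and $|U_j|\le d_{b_k}\|v\|$. So $|E_m|$ satisfies the same bound as $|E_k|$, and (11) gives (9).

**Proof of Lemma 4: passage to the limit.** Let $T^{(n)}$ use the levels $a+j2^{-n}$, $1\le j\le4^n$. Call these levels, over all $n$, *dyadic*. Let $\mathcal C$ be the space of continuous functions on $(a,\infty]$, with uniform convergence on each $[b,\infty]$, $b>a$. This space is separable.

Write $T^{(n)}=F_n(f_y)$, where $f_y(b)=\langle w_b,y\rangle$. For $y\in H$, the path $f_y$ belongs to $\mathcal C$. Under (1), it almost surely agrees at the dyadic levels with a member of $\mathcal C$. This follows from (4) and Kolmogorov's continuity criterion, with $d_b^2$ as the time parameter.

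Fix a dyadic $b$, and let $n$ be so large that $T^{(n)}$ uses it. At that stage the recursion is within $b-a$ of $c_b+f(b)$. The later stages are 1-Lipschitz. Therefore

$$|F_n(f)-F_n(g)|\le2(b-a)+\sup_{b'\ge b}|f(b')-g(b')|\qquad(f,g\in\mathcal C).\tag{12}$$

For any $x_0\in X$, the sequence $F_n(f_{Kx_0})$ is bounded, by (9) with $v=0$. By (12), $F_n(f)$ is then bounded for each $f$. A diagonal argument gives a subsequence that converges on a countable dense subset of $\mathcal C$. Since $b-a$ can be arbitrarily small in (12), this subsequence converges on all of $\mathcal C$.

Let $\hat L_a$ be the limit of $T^{(n)}$ along the subsequence, and put $\hat L_a=0$ where the limit does not exist. This is a measurable function of $y$. The limit exists for every $y\in H$, and almost surely under every $(x,\sigma)$. For dyadic $b$, the bound (9) passes to the limit, and so does (8), by Fatou's lemma. Continuity of $d_b$ extends both to all $b>a$. ∎

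**(a) implies (c) and (d).** Put $a=r(0)$. Condition (a) at $t=0$ gives $a\ge\omega(0)/2$.

Fix $t>0$, and take a supporting line of $r$ at $t$. Its slope $d$ is nonnegative, and its intercept is at least $a$. Write the intercept as $2b-a$, with $b\ge a$. Then

$$r(t)=2b-a+dt,\qquad \omega(s)\le a+r(s)\le2b+ds\quad\text{for all }s\ge0 .$$

By Lemma 3, $d_{b'}\le d$ for every $b'>b$. Use (8) and (9) at $b'$, and let $b'\downarrow b$. This gives

$$|\hat L_a(y)-L(x)|\preceq2b-a+\sigma d|Z|,\qquad |\hat L_a(Kx+v)-L(x)|\le2b-a+d\|v\| .$$

Hence the error exceeds $r(t)$ with probability at most $P\{\sigma|Z|>t\}$, and it is at most $r(t)$ when $\|v\|\le t$. As $t>0$ is arbitrary and $r$ is continuous, (c) and (d) follow.

**The converse implications.** Clearly (c) implies (b).

If (d) holds and $\|K(x-x')\|\le t$, evaluate the algorithm at $Kx'$. This gives $|L(x)-L(x')|\le r(0)+r(t)$, and (a) follows.

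Finally, suppose that (b) holds at noise level $\sigma$ and that (6) fails for some $t$. By continuity we may take $t>0$. There are points $x,x'$ with $\|K(x-x')\|\le t$ and $|L(x)-L(x')|\ge u+v$, where $u>r(\sigma)$ and $v>r(t+\sigma)$. Apply Lemma 1 with $s=0$ to the estimator for the segment $[x,x']$. By (5), either

$$\tfrac12\le2\bar\Phi(1)\qquad\text{or}\qquad\bar\Phi(t/\sigma)\le2\bar\Phi(t/\sigma+1).$$

Both are false, since log-concavity gives $\bar\Phi(s+1)/\bar\Phi(s)\le2\bar\Phi(1)<1/2$ for $s\ge0$. This proves (6). Letting $\sigma\to0$ gives (a). ∎

## 10 Discussion

### 10.1 Scale mixtures

Since $\hat L_a$ does not use $\sigma$, the noise level may be random and independent of $z$. Conditioning on it gives $|\hat L_a-L(x)|\preceq r(\sigma|Z|)$ for every $r$ satisfying the conditions of Theorem 1 with $r(0)=a$. This covers multivariate $t$ and Cauchy noise.

### 10.2 What is not determined

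Theorem 1 is exact for concave bounds required at all noise levels. It does not give a formula for $R_N^*(\sigma)$ at one noise level. At a known $\sigma$, the untuned estimator of Corollary 1 may have larger mean squared error than the minimax affine estimate. The best value of $\mu^{**}$ is open.

## 11 Proofs

### 11.1 Proof of Lemma 2

The maps

$$f(u)=u+g(u),\qquad \tilde f(u)=u+\psi(g(u))=\operatorname{med}(f(u),u+p,u+q)$$

are increasing homeomorphisms of $\mathbf R$. The inverse of a median of three such maps is the median of their inverses. With the nondecreasing function $m=g\circ f^{-1}$, we therefore have

$$f^{-1}(v)=v-m(v),\qquad\tilde f^{-1}(v)=v-\psi(m(v)).$$

Fix $R\ge0$, and put $\lambda=m(-R)$ and $\nu=m(R)$, so that $\lambda\le\nu$. The sets $\{|f|\le R\}$ and $\{|\tilde f|\le R\}$ are

$$I=[-R-\lambda,\ R-\nu],\qquad\tilde I=[-R-\psi(\lambda),\ R-\psi(\nu)] .$$

We must show that $P\{U\in\tilde I\}\ge P\{U\in I\}$.

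If $\lambda\le0\le\nu$, then $I\subset\tilde I$.

If $0\le\lambda\le\nu$, put $\delta=\lambda-\psi(\lambda)\in[0,\lambda]$. Since $\nu-\psi(\nu)\ge\delta$, we have $I+\delta\subset\tilde I$. The midpoint of $I$ is $-(\lambda+\nu)/2\le-\delta$. So the shift moves the midpoint toward $0$, and $P\{U\in I+\delta\}\ge P\{U\in I\}$.

The case $\lambda\le\nu\le0$ is symmetric. ∎

### 11.2 Proof of Lemma 3

Let $L'$ be the linear part of $L$. Then

$$2\beta(w)=\sup_{h\in X-X}\{L'(h)-\langle w,Kh\rangle\},$$

and necessity follows from the Cauchy–Schwarz inequality.

For sufficiency, note that the expression in braces is affine in each variable and weakly continuous in $w$. The ball $\{\|w\|\le d\}$ is weakly compact, and $X-X$ is convex. The minimax theorem of Fan (1953) gives

$$\min_{\|w\|\le d}2\beta(w)=\sup_{h\in X-X}\{L'(h)-d\|Kh\|\}\le\sup_{\epsilon\ge0}\{\omega(\epsilon)-d\epsilon\}\le2b.\qquad∎$$

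### 11.3 Proof of Corollary 1

The bound (2) is immediate from Theorem 1.

(i) Consider an affine estimate with maximum bias $b<\infty$ and standard deviation $\sigma d$. Then $b\ge\omega(0)/2$, and $d_{b'}\le d$ for $b'>b$. Its worst-case performance is that of $|b+\sigma dZ|$.

Measure this variable by its root mean square, its mean, or its upper $\alpha$-quantile with $\alpha\le1/2$. Each measure is at least $b$, is continuous in $b$, and is nondecreasing in $b$ and in $d$. By (8),

$$|\hat L-L(x)|\preceq b'+|b'+\sigma d_{b'}Z| .$$

Letting $b'\downarrow b$, we find that each measure of the error of $\hat L$ is at most twice that of the affine estimate. Take the infimum over affine estimates and use (3).

(ii) Apply Lemma 1 with $s=t$ and $u=v$. By left-continuity of $\ell$,

$$R_N^*(\ell,\sigma)\ge\ell\big(\omega(\sigma t)/2\big)\,\bar\Phi(t/2)\qquad(t>0).$$

So by (2), the risk in (ii) is at most $R_N^*(\ell,\sigma)\,E[1/\bar\Phi(|Z|/2)]$.

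The normal hazard rate equals $\sqrt{2/\pi}$ at $0$ and has derivative less than $1$. Thus $1/\bar\Phi(u)\le2\exp(\sqrt{2/\pi}\,u+u^2/2)$ for $u\ge0$. Integrating,

$$E\big[1/\bar\Phi(|Z|/2)\big]\le\frac8{\sqrt3}\,e^{1/(3\pi)}\,\Phi\Big(\sqrt{2/(3\pi)}\Big)<3.5 .$$

For sharpness, take $X=[-1,1]$, with $K$ and $L$ the identity. Suppose (ii) holds with a divisor $c<2$ and some finite constant. We may assume $c\ge1$.

For $\ell=1_{(1,\infty)}$ the minimax risk is zero. So $\hat L\le c-1$ almost surely under $x=-1$, and hence also under $x=1$. Now take $\ell=1_{(u,\infty)}$ with $u=(2-c)/(2c)$. At $x=1$ the left side of (ii) equals $1$. But $R_N^*(\ell,\sigma)\le2\bar\Phi(u/\sigma)\to0$ as $\sigma\to0$, a contradiction. ∎

### 11.4 Proof of Theorem 2

(a) Put $U=\sigma\langle w_{b'},z\rangle$ and $D=Y_b-L(x)-U$. Let $m$ be the bias of $Y_{b'}$ at $x$, and let $\psi$ be the projection onto $[m-b',m+b']$, which contains $0$. Then $M-L(x)=U+\psi(D)$. The stochastic comparison follows from Lemma 5 and (4). Moreover,

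$$(U+D)^2-(U+\psi(D))^2\ge2U\,(D-\psi(D))+(D-\psi(D))^2 .$$

The pair $(U,D)$ is Gaussian with $EU=0$, and its covariance is nonnegative by (4). Since $D-\psi(D)$ is nondecreasing in $D$, the first term on the right has nonnegative mean. The second term is $(|D-m|-b')_+^2$, and $D$ has standard deviation at least $\sigma(d_b-d_{b'})$. This proves (a).

For (b) we need a lower bound that uses two segments at once.

**Lemma 6.** *Let $\sigma=1$, and suppose $\omega(\epsilon)\le2+\epsilon$ for all $\epsilon$. There is an absolute constant $C$ such that, for all $N\ge2$,*

$$R_N^*(1)\ge\Big(\frac{\omega(2/N)}2\Big)^2+\Big(\frac{\omega(2N^2)}{2N^2}\Big)^2-\frac CN .$$

*Proof.* Take two segments of $X$ that nearly attain $\omega(2/N)$ and $\omega(2N^2)$. Form their convex combination with weights $1-1/N$ and $1/N$. It contains the points

$$x=\bar x+\xi g+\theta h,\qquad\xi=\pm1,\quad|\theta|\le N,$$

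where $\|Kg\|\le1/N$ and $\|Kh\|\le1$. The numbers $A=L'(g)$ and $G=L'(h)$ lie in $[0,2]$. They can be taken arbitrarily close to $(1-1/N)\,\omega(2/N)/2$ and $\omega(2N^2)/(2N^2)$, respectively.

Let $\xi$ be a random sign. Independently, give $\theta$ the density $N^{-1}\cos^2(\pi\theta/2N)$ on $[-N,N]$, which has Fisher information $\pi^2/N^2$. Then

$$m=E[\xi\mid y,\theta]=\tanh\langle Kg,\ y-K\bar x-\theta Kh\rangle$$

satisfies $Em^2\le\|Kg\|^2+\|Kg\|^4\le4/N^2$. For any estimator $T$, orthogonality gives

$$E(T-L(x))^2=A^2(1-Em^2)+E\big(T-L(\bar x)-G\theta-Am\big)^2 .$$

The van Trees inequality (Gill and Levit, 1995), applied conditionally on $\xi$, gives

$$E\big(T-L(\bar x)-G\theta\big)^2\ge G^2/(1+\pi^2/N^2).$$

By the triangle inequality in $L_2$, the Bayes risk is at least

$$A^2(1-4/N^2)+\big(G(1+\pi^2/N^2)^{-1/2}-2A/N\big)_+^2 .$$

The lemma follows. ∎

(b) The case $R_A^*=0$ is trivial. Otherwise rescale $K$ and $L$ so that $\sigma=1$ and $R_A^*=1$.

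By weak lower semicontinuity, $\beta(w)^2+\|w\|^2$ has a minimizer $w^*$. Put $b=\beta(w^*)$ and $d=\|w^*\|$. Then $b^2+d^2=1$, $w^*=w_b$, and $Y_b$ is minimax affine. Also $\omega(\epsilon)\le2+\epsilon$.

Fix the absolute constants

$$\eta=(1-1/\mu^*)/2,\qquad\gamma=\eta/8,\qquad N\ge2\ \text{ with }\ C/N\le\eta/2 ,$$

and take $b'=N^2$.

If $R_N^*\ge1-\eta$, part (a) bounds the ratio of risks by $1/(1-\eta)$, which is less than $\mu^*$.

If $R_N^*<1-\eta$, the two squares in Lemma 6 add up to at most $b^2+d^2-\eta/2$. Since $b,d\le1$, one of the following cases occurs.

*Case 1: $\omega(2N^2)/(2N^2)\le d-\gamma$.* A supporting line of $\omega$ at $2N^2$ has slope at most $d-\gamma$ and intercept at most $2N^2$. Lemma 3 gives $d_{b'}\le d-\gamma$.

*Case 2: $\omega(2/N)/2\le b-\gamma$.* Then $b\ge\gamma$. A supporting line at $2/N$ yields a vector $w$ with $\beta(w)\le b-\gamma$ and $\|w\|\le N$. Compare $w^*$ with nearby points of the segment $[w^*,w]$. Its optimality gives

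$$\langle w^*,w-w^*\rangle\ge b\gamma\ge\gamma^2 .$$

Now step in the opposite direction. Put $w'=w^*-\kappa(w-w^*)$, with $\kappa=\gamma^2/(N+1)^2$. Then

$$\|w'\|^2\le d^2-2\kappa\gamma^2+\kappa^2(N+1)^2=d^2-\kappa\gamma^2 .$$

The definition of $\beta$ as half the length of a range gives

$$\beta(w')\le(1+\kappa)\beta(w^*)+\kappa\beta(w)\le3\le b'.$$

Hence $d_{b'}\le d-\kappa\gamma^2/2$.

In both cases $d-d_{b'}\ge\gamma'$, where $\gamma'=\gamma^4/(2(N+1)^2)$. By part (a), the maximum risk of $M$ is at most $1-\delta$, where

$$\delta=E(\gamma'|Z|-N^2)_+^2>0$$

is an absolute constant. By (3), $1-\delta\le(1-\delta)\mu^*R_N^*$. Take $\mu^{**}=\max\{1/(1-\eta),\ (1-\delta)\mu^*\}$. ∎

### 11.5 Proof of Theorem 3, parts (a) and (b)

(a) Rescale so that $\sigma=1$. Put $A=1+\eta$, and choose $\gamma\in(0,1/2)$ with $(1+\gamma)/(1-2\gamma)=A$. Let $\epsilon_j=(1+\gamma)^j$ for $j\ge0$.

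Apply Lemma 3 to a supporting line of $\omega$ at $\epsilon_j$. It gives a vector $e_j$ with $\|e_j\|\le1$ such that, for $x,x'\in X$,

$$|\langle e_j,K(x-x')\rangle|\le\epsilon_j\quad\text{implies}\quad|L(x)-L(x')|\le\omega(\epsilon_j).\tag{13}$$

Define

$$\rho_x=\max\Big\{1,\ \sup_{j\ge0}\big(|\langle e_j,y-Kx\rangle|-\gamma\epsilon_j\big)\Big\}.$$

When $x$ is the true parameter and $t\ge1$,

$$P_x\{\rho_x>t\}\le\sum_j2\bar\Phi(t+\gamma\epsilon_j)\le e^{-t^2/2}\sum_je^{-\gamma^2\epsilon_j^2/2}.\tag{14}$$

The last sum is finite and depends only on $\eta$. Also $\rho_{x'}\le\rho_x+\|K(x-x')\|$ for all $x,x'$. So almost surely all the $\rho_x$ are finite.

Given $x$ and $x'$, let $j$ be the least index with $(1-2\gamma)\epsilon_j\ge\rho_x+\rho_{x'}$. Then $j\ge1$, so $\epsilon_j\le A(\rho_x+\rho_{x'})$. Furthermore,

$$|\langle e_j,K(x-x')\rangle|\le\rho_x+\rho_{x'}+2\gamma\epsilon_j\le\epsilon_j .$$

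By (13) and (10), the intervals $L(x)\pm r(A\rho_x)$ meet in pairs.

Choose a countable $X_0\subset X$ whose image under $(K,L)$ is dense in that of $X$. The intervals with $x\in X_0$ have a common point. Let $\hat L$ be the common point nearest to $0$; it is measurable. Since $r$ is upper semicontinuous, approximation from $X_0$ gives

$$|\hat L-L(x)|\le r(A\rho_x)\qquad\text{for every }x\in X.\tag{15}$$

Now (14) proves (a) for $t\ge1$. Enlarging the constant covers $t<1$.

(b) The left inequality is trivial. For the right one, put $\sigma'=(1+\eta)\sigma$ and take a finite $B>R_2^*(\ell,\sigma')$. Define

$$r(t)=\sup\{u\ge0:\ \ell(u)\le B/\bar\Phi(t/\sigma')\}.$$

With the convention $\ell(\infty)=\sup\ell$, left-continuity gives $\ell(r(t))\le B/\bar\Phi(t/\sigma')$. It also shows that the nondecreasing function $r$ is right-continuous.

Suppose (10) fails. By right-continuity it fails with $s+t>0$. Then there are $u>r(s)$, $v>r(t)$ and a pair of points to which Lemma 1 applies. At noise level $\sigma'$, this pair has minimax risk at least

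$$\min\{\ell(u)\bar\Phi(s/\sigma'),\ \ell(v)\bar\Phi(t/\sigma')\}>B,$$

a contradiction. So (10) holds.

Use the estimator of part (a) with $\eta/2$ in place of $\eta$. By (15), its risk at noise level $\sigma$ is at most

$$B\,E_x\big[1/\bar\Phi(\lambda\rho_x)\big],\qquad\lambda=\frac{1+\eta/2}{1+\eta}<1 .$$

By (14), this expectation is bounded by a constant depending only on $\eta$. ∎

### 11.6 An example, and the last assertion of Theorem 3

Let $\sigma=1$, $K=I$,

$$X=\{x\in\ell_2:0\le x_i\le1\},\qquad L(x)=\sum_i x_i/i .$$

The vector $h^{(n)}$ with coordinates $\min(1,n/i)$ belongs to $X$. It maximizes $L(h)-\|h\|^2/2n$ over $X-X$. Put $\epsilon_n=\|h^{(n)}\|$, so that $\epsilon_n\ge\sqrt n$. Then

$$\omega(\epsilon_n)=L(h^{(n)})\in[\log n,\ 2+\log n].$$

Thus $\omega$ is unbounded, hence strictly increasing, and $\omega(\epsilon)=O(\log\epsilon)$ as $\epsilon\to\infty$.

For $\ell(u)=\exp(u^3)$, the estimator of Corollary 1 has finite maximum risk, by (2). A nonconstant affine estimate has infinite risk because of its Gaussian tails. A constant estimate has infinite maximum risk because $L$ is unbounded on $X$. This proves the claim in section 5.

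The rest of the argument follows the pattern of Lepski's (1990) lower bound for adaptation. Given $C$, choose $t_0>0$ with $Ce^{-t_0^2/2}<1$. Put

$$r_0=\omega(2t_0)/2,\qquad r(t)=\max\{r_0,\ \omega(t_0+t)-r_0\}.$$

This function is continuous and nondecreasing, and it satisfies (10). Indeed, if $s\le t_0$ then $r(s)+r(t)\ge\omega(t_0+t)\ge\omega(s+t)$. If $s,t\ge t_0$, concavity gives

$$\omega(t_0+s)+\omega(t_0+t)\ge\omega(2t_0)+\omega(s+t).$$

Suppose some estimator satisfies $P_x\{|\hat L-L(x)|>r(t)\}\le Ce^{-t^2/2}$ for all $x$ and $t$. Let $A=\{\hat L\le r_0\}$. Taking $x=0$ and $t=t_0$ shows that $P_0(A)>0$.

On $A$, the error at $h^{(n)}$ is at least $\omega(\epsilon_n)-r_0$. This exceeds $r(t)$ whenever $t_0\le t<\epsilon_n-t_0$. So for large $n$,

$$P_{h^{(n)}}(A)\le C\exp\{-(\epsilon_n-t_0)^2/2\}.$$

Put $Z_n=\langle h^{(n)},y\rangle/\epsilon_n$. The likelihood ratio of $P_{h^{(n)}}$ to $P_0$ is $\exp(\epsilon_nZ_n-\epsilon_n^2/2)$. Therefore

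$$P_0\big(A\cap\{Z_n>t_0+1\}\big)\le Ce^{-\epsilon_n}\to0 .$$

On the other hand, the unit vectors $h^{(n)}/\epsilon_n$ have coordinates at most $n^{-1/2}$. Approximating $A$ by events that involve finitely many coordinates of $y$, we see that the same probability tends to $P_0(A)\bar\Phi(t_0+1)>0$. This is a contradiction, so part (a) fails for $\eta=0$.

With $C=1$, this $r$ satisfies (a) and (d) of Theorem 1 but not (c), since $P\{|Z|>t\}\le e^{-t^2/2}$. ∎
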